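# Algorithmic Convexification: Sparse Sketches Are Strongly Log-concave Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse sketch replaces a tall matrix with $d$ columns by random combinations of its rows. Dereziński showed that about $d$ rows per combination make the sketch close in total variation to a design satisfying the Hanson-Wright inequality. We ask what shape the *density* of such a sketch has. We prove that a Leverage Score Sparsified (LESS) embedding of any matrix, with $k$ Gaussian or uniform non-zeros per row, is close in total variation to a strongly log-concave design. After whitening, the rows of this design have density $e^{-V}$ with $\nabla^2V=(1\pm\epsilon)I$ everywhere, where $\epsilon=\tilde O(d/k)$. No noise is added to the sketch, and the rate is optimal up to logarithmic factors. Thus a row becomes log-concave at $k\approx d$, although it can remain far from Gaussian until $k\approx d^{3/2}$. Consequently, every Lipschitz statistic of the sketch concentrates with nearly the Gaussian constant. For random signs this fails: we show that the worst-case Lipschitz concentration constant of a row is $\Theta(1+(d^2/k)^{1/4})$. The key step extracts an independent Gaussian factor from a sum of singular random vectors, leaving a remainder that is again a sum of short independent vectors.

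## 1 Introduction

Guarantees for learning from a random design rest on two kinds of assumptions. Tail assumptions, such as sub-gaussianity, control linear and quadratic statistics. Shape assumptions, such as strong log-concavity, control all Lipschitz statistics at once, and also give isoperimetry and regular transport maps. A finite dataset has no density, so shape assumptions seem out of reach for algorithms that only sample and combine data points.

Consider an $N\times d$ matrix $A$ and its sketch $SA$, where $S$ is an $n\times N$ random matrix with $k$ non-zeros per row. For LESS embeddings [8], Dereziński [7] proved that $k=\tilde O(d)$ suffices to put $SA$ within small total variation distance of a design satisfying the Hanson-Wright inequality. He placed this guarantee on the second level of a hierarchy of concentration for linear, Euclidean, convex and Lipschitz functions. We ask about a property stronger than the whole hierarchy: *how many data points must be combined before the result is log-concave?*

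Even with Gaussian non-zeros, the answer is not evident. A row of the sketch is then a mixture of Gaussians with similar covariances, but such mixtures can be badly behaved. For instance, under the even mixture of $\mathcal N(0,I)$ and $\mathcal N(0,1.01I)$, the norm fluctuates on the scale $\sqrt d$.

We show that $\tilde O(d)$ points suffice (Theorem 1), and that our bound on the Hessian is nearly optimal (Theorem 2). We also show that the law of the non-zeros, which plays no role in the Hanson-Wright bound, is decisive here (Theorem 3). The table lists the values of $k$ that suffice for one row of a LESS embedding, up to logarithmic factors and a small total variation error.

| Property | Random signs | Gaussian weights |
|---|---|---|
| Hanson-Wright inequality [7] | $d$ | $d$ |
| Lipschitz concentration | $d^2$ (tight) | $d$ |
| Strong log-concavity | never | $d$ (tight) |
| Gaussianity | never | $d^{3/2}$ (tight) |

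## 2 Main result: Log-concavity of sparse sketches

Let $A$ have rank $d$ and rows $a_i^\top$. Write $\Sigma=A^\top A$ and $U=A\Sigma^{-1/2}$, and let $\ell_i(A)=a_i^\top\Sigma^{-1}a_i$ be the leverage scores. We write $B\approx_\alpha B'$ if $B'/\alpha\preceq B\preceq\alpha B'$.

**Definition 1 ([7]).** Let $p$ be a distribution on $\{1,\dots,N\}$. A *$p$-sparsified sketch* $S$ of size $n$ with $k$ non-zeros per row has i.i.d. rows
$$\frac1{\sqrt n}\sum_{i=1}^k\frac{r_i}{\sqrt{kp_{I_i}}}\,e_{I_i}^\top .$$
The indices $I_i\sim p$ and the weights $r_i$ are all independent. The weights are identically distributed, centered, of unit variance and $O(1)$-sub-gaussian. We set $\mu=\max_i\ell_i(A)/p_i\ge d$.

Call the weights *regular* if they are symmetric and, for a constant $\lambda\in(0,1]$, their law dominates $\lambda$ times Lebesgue measure on $[-\lambda,\lambda]$. Gaussian and uniform weights are regular with $\lambda=1/4$. Constants $c,C>0$ may change from line to line, and depend only on $\lambda$ and the sub-gaussian norm of the weights.

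**Definition 2.** A random vector is *$\epsilon$-round* if it has an even density $e^{-V}$, where $\nabla V$ is Lipschitz and $\nabla^2V\approx_{1+\epsilon}I$ almost everywhere.

The only $0$-round vector is the standard Gaussian.

**Theorem 1 (Main result).** *Let $S$ be a $p$-sparsified sketch with regular weights, let $\delta\in(0,1/2)$, and suppose that*
$$\epsilon:=C\,\frac{\mu}{k}\,\log^{14}(nk/\delta)\le1 .$$
*Then there is an $n\times d$ matrix $Z$ with i.i.d. isotropic $\epsilon$-round rows such that*
$$d_{\rm tv}\big(SA,\ \tfrac1{\sqrt n}Z\Sigma^{1/2}\big)\le\delta .$$

Round vectors satisfy the Hanson-Wright inequality with an absolute constant [1]. So for regular weights, Theorem 1 contains the main theorem of [7], at the price of more logarithms. Some condition on $k$ is needed, since for $k<d$ each row lies in a finite union of proper subspaces.

**Remark 1.** For LESS embeddings, $p$ approximates the leverage score distribution and $\mu=O(d)$. Then $k=\tilde O(d/\epsilon)$ suffices. Including the estimation of leverage scores, the sketch takes time $\tilde O(\mathrm{nnz}(A)+d^3+nd^2/\epsilon)$ [7].

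The next result shows that the rate $d/k$ cannot be improved. Taking $\epsilon=0$, it also shows that the sketch can be far from Gaussian whenever $k\ll\sqrt n\,d^{3/2}$.

**Theorem 2 (Lower bound).** *Let $A=I_d$, let $p$ be uniform, let the weights be Gaussian, and let $k\ge d\ge2$. If $Z$ has i.i.d. $\epsilon$-round rows with $\epsilon\le cd/k$, then*
$$d_{\rm tv}\big(SA,\tfrac1{\sqrt n}Z\big)\ge1-\frac{Ck^2}{nd^3}.$$

With random signs the sketch is discrete, so it cannot be close to a round design. One could still hope for *Lipschitz concentration with constant $K=O(1)$*, meaning that $\|f(z)-\mathbb Ef(z)\|_{\psi_2}\le K$ for all 1-Lipschitz $f$. We determine the correct order of $K$.

**Theorem 3 (Random signs).** *Let the weights be random signs, $\delta\in(0,1/2)$, and $k\ge C\mu\log(d/\delta)$. Then a row of $\sqrt n\,SU$ is within total variation distance $\delta$ of a vector that has Lipschitz concentration with*
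$$K=O\big(1+(\mu^2/k)^{1/4}\big).$$
*For $A=I_d$ and uniform $p$, where $\mu=d$, every vector within distance $1/20$ of the row has $K=\Omega(1+(d^2/k)^{1/4})$.*

At the usual density $k=\tilde\Theta(d)$, replacing signs by Gaussians therefore lowers the worst-case constant from $\tilde\Theta(d^{1/4})$ to $O(1)$.

## 3 Applications: Lipschitz statistics and least squares

Throughout this section we work under the assumptions of Theorem 1. Facts (F1)–(F5) are stated in Appendix A.

### 3.1 Concentration with the Gaussian constant

The Hessian bound passes to products, so it holds for the entire matrix $Z$. Fact (F1) then gives the following.

**Corollary 1.** *If $F:\mathbb R^{n\times d}\to\mathbb R$ is 1-Lipschitz in the Frobenius norm, then*
$$\Pr\big\{|F(\sqrt n\,SU)-\mathbb EF(Z)|\ge t\big\}\le\delta+2\exp\Big(-\frac{t^2}{2(1+\epsilon)}\Big).$$

No convexity of $F$ is required. This is the type of hypothesis used in the random matrix theory of [15].

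The open question in [7] asks for the cost of sampling $A^\top z'$, where $z'\in\mathbb R^N$ is isotropic and concentrates over a given class of Lipschitz functions. Let $z$ be a row of $Z$, let $g$ be an independent standard Gaussian, and set $z'=Uz+(I-UU^\top)g$. Then $z'$ is isotropic and $\epsilon$-round, and $A^\top z'=\Sigma^{1/2}z$. Hence the cost in Remark 1 is an upper bound for every class, and an unmodified LESS embedding achieves it.

### 3.2 Coupling with a Gaussian embedding

By (F2), each row of $Z$ equals $T(g)$, where $g$ is standard Gaussian and $T-\mathrm{id}$ is odd and $\epsilon$-Lipschitz. This couples the sketch with an $n\times d$ Gaussian matrix $G$.

**Corollary 2.** *Let $d'=d+\log(1/\delta)$ and $n\ge Cd'$. With probability at least $1-2\delta$,*
$$\big\|U^\top S^\top SU-\tfrac1nG^\top G\big\|\le C\epsilon\sqrt{d'/n}.$$

*Proof.* For a unit vector $e$, the variable $\langle e,z\rangle^2-\langle e,g\rangle^2=\langle e,z-g\rangle\langle e,z+g\rangle$ is centered and $O(\epsilon)$-sub-exponential. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere. ∎

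Each matrix fluctuates around $I$ on the scale $\sqrt{d/n}$, so the coupling matches the fluctuations themselves to relative accuracy $O(\epsilon)$.

For example, consider least squares with response $y$, solution $w^*$ and non-zero residual. Apply Corollary 2 to $[A\ y]$, with $\mu$ computed for this matrix, in the orthonormal basis formed by $U$ and the normalized residual $y-Aw^*$. If $B$ is the sketched Gram matrix in this basis, then the sketched solution satisfies
$$A(\hat w-w^*)=\|Aw^*-y\|\,UB_{11}^{-1}B_{12}.$$
The map $B\mapsto B_{11}^{-1}B_{12}$ is Lipschitz near $I$. So, with probability $1-O(\delta)$, the solution $\hat w_G$ from the coupled Gaussian sketch satisfies
$$\|A(\hat w-\hat w_G)\|\le C\epsilon\sqrt{d'/n}\;\|Aw^*-y\| .$$
This compares the estimators themselves, whereas [7] compares their expected losses.

Finally, the Gaussian log-Sobolev inequality gives $\mathrm{KL}(z\|g)\le\frac12\mathbb E\|\nabla V(z)-z\|^2\le\epsilon^2d/2$. By Pinsker's inequality, for every $n$,
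$$d_{\rm tv}(\sqrt n\,SU,\,G)\le\delta+\epsilon\sqrt{nd}/2 .$$
Together with Theorem 2, this places the worst-case threshold for Gaussianity of LESS with Gaussian weights at $k=\tilde\Theta(\sqrt n\,d^{3/2})$.

## 4 Key technical result: A log-concave limit theorem

Let $x_1,\dots,x_k\in\mathbb R^d$ be i.i.d., with $\mathbb E[x_ix_i^\top]=I$ and $\|x_i\|\le M$. Let $r_i$ be i.i.d. regular weights independent of them, and put
$$\tilde x=\frac1{\sqrt k}\sum_{i=1}^kr_ix_i .$$
The $x_i$ may have finite support, in which case each summand lives on finitely many lines.

**Theorem 4.** *Let $\delta\in(0,1/2)$ and suppose that $\epsilon:=CM^2\log^{14}(k/\delta)/k\le1$. Then $d_{\rm tv}(\tilde x,z)\le\delta$ for some isotropic $\epsilon$-round vector $z$.*

The main ingredient shows that such a sum supplies its own smoothing.

**Theorem 5 (Gaussian factor).** *Let $L\ge3$ be an integer with $k\ge CM^2L^3$. Then there are independent symmetric vectors $\zeta_1,\dots,\zeta_k$, an independent $g\sim\mathcal N(0,I)$, and a number $\sigma>0$ such that*
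$$d_{\rm tv}\Big(\tilde x,\ \sigma g+\sum_j\zeta_j\Big)\le Cke^{-L},\qquad\sigma^2\ge cL^{-7},\qquad\|\zeta_j\|\le CL^3M/\sqrt k .$$

For Gaussian weights, one can split off a Gaussian simply by conditioning on the $x_i$. The remainder is then no longer a sum of independent terms, and that structure is what we need.

To prove Theorem 5 (Appendix B), we group the summands into small blocks and subtract a Gaussian from each block at the level of moments. This produces a signed measure, which we show is almost positive.

To prove Theorem 4 (Appendix C), we estimate the Hessian of the log-density of the smoothed sum. It is nearly constant on a set of high probability that is convex in the Legendre-dual coordinates. We modify the potential outside that set, working in those coordinates.

**Proof of Theorem 1.** Take $x_i=\Sigma^{-1/2}a_{I_i}/\sqrt{p_{I_i}}$. These vectors have second moment $I$ and satisfy $\|x_i\|^2\le\mu$. The rows of $\sqrt n\,SU$ are independent copies of $\tilde x$. Apply Theorem 4 to each row with error $\delta/n$. ∎

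## 5 Background and related work

### 5.1 Gaussian behavior of sketches and sums

The closest work is [7], from which we take the model and the idea of comparing it in total variation with a well-behaved design. Spectral guarantees hold at much lower sparsity [6], but do not describe the law of the sketch. Kapralov, Potluru and Woodruff [12] approximate a Gaussian sketch to constant total variation error, with a different construction that takes time $O(\mathrm{nnz}(A))+\tilde O(n^{1.5}d^3)$.

General limit theorems need many more summands than Theorem 4. For $M^2\approx d$, the Wasserstein bound of [9] is small only when $k\gg d^2$. The saddlepoint approximation of Katsevich [13] gives multiplicative estimates of the density. It also needs $k\gg d^2$, together with Fourier decay that our summands may lack.

### 5.2 Log-concavity of convolutions

Odlyzko and Richmond [18] proved eventual log-concavity of convolution powers for a class of distributions on the integers. In high dimension, a compactly supported measure becomes strongly log-concave after adding Gaussian noise whose standard deviation exceeds the radius of the support [4].

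Lemmas 1–3 below are auxiliary estimates for smoothed sums and a related Ising model. The closest published results we know are those of Mikulincer and Sohn [17], who estimate covariances under a rank-one repulsive interaction, and of Guo, Spielman and Zhang [11], who obtain sub-gaussian vector balancing from an Ising model. We prove the forms we need directly.

Several devices in our proofs are classical:

- Signed compound Poisson measures appear in [19], and replacement by moment matching goes back to Lindeberg.
- Duplicating a system and swapping coordinates comes from the theory of correlation inequalities [10].
- The packing argument in Lemma 1 is the one behind the dual Sudakov inequality [14].
- The upper bound in Theorem 3 uses Marton's coupling [16]. The lower bound adapts the standard example showing that concentration on the discrete cube requires convexity [14].

## 6 Conclusions and open questions

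Sparse sketches with regular weights become strongly log-concave at essentially the same density at which they become sub-gaussian, well before they become Gaussian. With random signs, even Lipschitz concentration can require quadratically more non-zeros.

The exponent 14 in Theorem 1 comes mostly from the Gaussian factor, and we do not expect it to be sharp.

**Open question.** For Gaussian weights, does Theorem 1 hold with $\epsilon=O(\frac\mu k\log(nk/\delta))$?

## Appendix A. Notation and preliminaries for the proofs

We write $\gamma_s=\mathcal N(0,sI)$ and $\gamma=\gamma_1$. For a signed measure, $\|\cdot\|_1$ is the total variation norm, and powers and exponentials are taken with respect to convolution. We use the following facts.

**(F1) Brascamp-Lieb, Cramér-Rao and Bakry-Émery** (see [3]). Consider a density proportional to $e^{-V}$, with $\nabla V$ Lipschitz and $\nabla^2V\succeq H\succ0$. Then $(\mathbb E\nabla^2V)^{-1}\preceq\mathrm{Cov}\preceq H^{-1}$. If $H=aI$, then every 1-Lipschitz $f$ satisfies $\mathrm{Var}f\le1/a$ and $\Pr\{f\ge\mathbb Ef+t\}\le e^{-at^2/2}$.

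**(F2) Caffarelli's theorem** [5]. If $\nabla^2V_1\preceq a_1I$ and $\nabla^2V_2\succeq a_2I\succ0$, then the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{a_1/a_2}$-Lipschitz. Apply this in both directions to $\gamma$ and an $\epsilon$-round law. The Brenier map $T$ has a symmetric positive Jacobian, so $T-\mathrm{id}$ is $\epsilon$-Lipschitz. By uniqueness, $T$ is odd.

**(F3) Šidák's lemma** [20]. For a symmetric convex set $K$ and a symmetric slab $K'$, we have $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.

**(F4) Matrix Chernoff and Lieb inequalities** [21]. Suppose that a sum of independent psd $d\times d$ matrices, each of norm at most $R$, has mean $aI$. Then it lies between $aI/2$ and $2aI$, except with probability $2de^{-a/(8R)}$. Also, $\mathbb E\,\mathrm{tr}\,e^{H+X}\le\mathrm{tr}\,e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$.

**(F5) Wells' extension theorem** [22, 2]. Suppose that all $x,x'\in\Theta$ satisfy
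$$f(x')-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x'),x'-x\rangle\le\tfrac R4\|x-x'\|^2-\tfrac1{4R}\|\nabla f(x)-\nabla f(x')\|^2 .$$
Then some function on $\mathbb R^d$ with $R$-Lipschitz gradient agrees with $f$ on $\Theta$, in value and in gradient. If $\Theta$ is convex and $\|\nabla^2f\|\le\epsilon$ on $\Theta$, then the left side is at most $\frac\epsilon4\|x-x'\|^2$, so $R=2\epsilon$ works.

## Appendix B. Gaussian factor: Proof of Theorem 5

Let $u_i=x_i/\sqrt k$ and $b_0=M/\sqrt k$. Then $\|u_i\|\le b_0$, $\mathbb E[u_iu_i^\top]=I/k$, and $d\le M^2\le k$.

For a signed measure $h$ on $\mathbb R$, let $[h]$ be the image of $h\otimes\mathrm{law}(u_1)$ under $(r,u)\mapsto ru$. If $\omega$ is the law of a weight, then $\tilde x$ has law $[\omega]^k$.

**Step 1: Subtracting a Gaussian.** Let $P_j$ be the Legendre polynomials. The reproducing kernel for polynomials of degree less than $L$ on $[-\lambda,\lambda]$ is
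$$\mathcal K(r,r')=\sum_{j<L}\frac{2j+1}{2\lambda}P_j(r/\lambda)P_j(r'/\lambda).$$
Put $h_0(r)=\mathcal K(r,0)$ and $h_2(r)=\frac12\partial_{r'}^2\mathcal K(r,0)$ on this interval, and zero elsewhere. Both functions are even. Integrating a polynomial of degree less than $L$ against $h_0$ or $h_2$ returns its coefficient of $1$ or $r^2$, respectively.

Since $|P_j|\le1$ and $P_j''(0)=-j(j+1)P_j(0)$, we have $|h_0|\le CL^2$ and $|h_2|\le CL^4$. Choose $\beta=cL^{-2}$ and $\alpha=cL^{-4}$ so that $\beta|h_0|\le\lambda/2$ and $\alpha|h_2|\le\lambda/8$. Define
$$\chi=[\omega-\beta h_0],\qquad\nu=\beta\delta_0+\chi,\qquad\kappa=[\alpha h_2].$$
By regularity, $\chi$ is a positive measure of mass $1-\beta$, and $|\kappa|\le\chi/4$. The measure $\kappa$ has total mass zero.

Let $\|\rho\|_*=\sup_\varphi\|\rho*\varphi\|_1$, where $\varphi$ ranges over Gaussian densities with covariance at least $(eb_0)^2I$. Note that $\|\rho*\rho'\|_*\le\|\rho\|_*\|\rho'\|_1$.

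For such $\varphi$ and $\|v\|\le b_0$, the formula for the $L^2$ norm of a Hermite polynomial gives $\|\partial_v^L\varphi\|_1\le e^{-L}\sqrt{L!}$. So for $|r|\le1$, the function $\varphi(\cdot-ru_1)$ is within $e^{-L}$ in $L^1$ of its Taylor polynomial in $r$ of degree $L-1$. Integrating against $\beta h_0$ and $\alpha h_2$, whose $L^1$ norms are at most $1$ and $1/4$, gives
$$\|[\omega]-\nu\|_*\le e^{-L},\qquad\big\|\kappa*\varphi-\tfrac\alpha{2k}\Delta\varphi\big\|_1\le e^{-L}/4 .$$
Next,
$$\frac{d}{dt}\,e^{-t\kappa}*\gamma_{t\alpha/k}*\varphi=e^{-t\kappa}*\gamma_{t\alpha/k}*\big(\tfrac\alpha{2k}\Delta\varphi-\kappa*\varphi\big),$$
and $\|e^{-t\kappa}\|_1\le e^{1/4}$ for $t\in[0,1]$. Hence $\|e^{-\kappa}*\gamma_{\alpha/k}-\delta_0\|_*\le e^{-L}$.

Set $m=\lceil32L/\beta\rceil=O(L^3)$ and $\rho=\nu^m*e^{-\kappa}$. By telescoping,
$$\big\|[\omega]^m-\rho*\gamma_{\alpha/k}\big\|_*\le(m+1)e^{-L}.\tag{1}$$

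**Step 2: The remainder is almost positive.** Let $v_a=\binom ma\beta^{m-a}$ for $0\le a\le m$, and $v_a=0$ for $a>m$. Group the terms of $\rho$ by their total number of factors $\chi$ and $\kappa$:
$$\rho=\sum_{a\ge0}\rho_a,\qquad\rho_a=\sum_{j=0}^av_{a-j}\,\chi^{a-j}*\frac{(-\kappa)^j}{j!}.$$
Let $a_0=m-\beta m/2$. For $1\le i\le a_0$, we have $v_{i-1}/v_i=\beta i/(m-i+1)\le2$. So for $a\le a_0$,
$$|\rho_a-v_a\chi^a|\le\sum_{j\ge1}\frac{2^j4^{-j}}{j!}\,v_a\chi^a\le v_a\chi^a .$$
It follows that $\rho^+:=\sum_{a\le a_0}\rho_a$ satisfies $0\le\rho^+\le2\nu^m$.

For independent $B\sim\mathrm{Bin}(m,1-\beta)$ and $B'\sim\mathrm{Poi}(1/4)$, Chernoff bounds give
$$\|\rho-\rho^+\|_1\le e^{1/4}\Pr\{B+B'>a_0\}\le e^{1/4}\big(e^{-\beta m/32}+2e^{-\beta m/4}\big)=O(e^{-L}).$$
Here we used that $B+B'>a_0$ forces $m-B<3\beta m/4$ or $B'>\beta m/4$.

The measure $\nu^m$ is the law of $\sum_{i\le m}r_i'u_i$, where the $r_i'$ are i.i.d. and their law agrees with $\omega$ outside $[-\lambda,\lambda]$. They are therefore $O(1)$-sub-gaussian, and $\sum_i|r_i'|\le Cm$ except with probability $e^{-m}$.

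Restrict $\rho^+$ to the ball of radius $Cmb_0$ and normalize it. Since $\rho$ has total mass one, we obtain a symmetric probability measure $\rho'$ with $\|\rho-\rho'\|_1=O(e^{-L})$. With $q=\lfloor k/(2m)\rfloor\ge k/(4m)$, telescoping (1) gives
$$\big\|[\omega]^{qm}-(\rho')^q*\gamma_{\sigma^2}\big\|_*=O(ke^{-L}),\qquad\sigma^2=q\alpha/k\ge cL^{-7}.\tag{2}$$

**Step 3: The unused summands provide the smoothing.** At least $k/2$ summands remain. Let $s=\lambda/\sqrt{2L}$. By regularity, $\omega$ dominates the restriction of $\lambda s\cdot\mathcal N(0,s^2)$ to $[-\lambda,\lambda]$. So, up to total variation error $O(e^{-L})$, each weight is drawn from $\mathcal N(0,s^2)$ with probability $\lambda s$, and from another fixed law otherwise.

Let $J$ be the set of unused indices of the first kind. Condition on $J$, on the $u_i$, and on the weights outside $J$. The unused sum is then Gaussian with covariance $s^2\sum_{i\in J}u_iu_i^\top$.

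By (F4) and $b_0^2\le cL^{-3}$, this covariance is at least $\frac14\lambda s^3I\succeq(eb_0)^2I$, except with probability $2ke^{-L}$. Hence convolving (2) with $[\omega]^{k-qm}$ turns it into a bound of $O(ke^{-L})$ in total variation.

Take the $\zeta_j$ to be $q$ samples from $\rho'$ together with the unused summands, padded with zeros. Finally, replace by zero any unused weight larger than $CL^3$ in absolute value. This costs a further $O(ke^{-L})$. ∎

## Appendix C. Log-concave limit theorem: Proof of Theorem 4

In Lemmas 1–4 we assume that $k\ge2$ and $b^2\log k\le c$, for a small absolute constant $c$.

### C.1 Signed sums with a Gaussian penalty

Fix vectors $\eta_1,\dots,\eta_k$ of norm at most $b$. Let $w(t)=\prod_i\cos\langle\eta_i,t\rangle$, and let $Z_0$ be the integral of $w\,d\gamma$ over the set $\{\max_i|\langle\eta_i,t\rangle|\le\pi/2\}$.

**Lemma 1.** *For every half-space $\mathcal H=\{t:\langle e,t\rangle\ge s\}$ with $\|e\|=1$ and $s\ge0$,*
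$$\int_{\mathcal H}|w|\,d\gamma\le4e^{-s^2/4}Z_0 .$$

*Proof.* We have $|\cos x|=\int_0^{\pi/2}\mathbf 1[\mathrm{dist}(x,\pi\mathbb Z)\le R]\sin R\,dR$. So it suffices to show, for fixed radii $R_i$, that
$$\gamma\big(\mathcal H\cap\{\mathrm{dist}(\langle\eta_i,t\rangle,\pi\mathbb Z)\le R_i\ \forall i\}\big)\le4e^{-s^2/4}\,\gamma\{|\langle\eta_i,t\rangle|\le R_i\ \forall i\}.$$
Let $J=\{i:R_i\le\pi/4\}$. For $m\in\mathbb Z^J$, define
$$K_m=\{t:|\langle\eta_i,t\rangle-\pi m_i|\le R_i\ \forall i\in J\},\qquad E_m=K_m\cap\mathcal H .$$
The left side is at most $\sum_m\gamma(E_m)$.

For non-empty $E_m$, let $t_m$ be its point of least norm. By convexity, $\|t\|^2\ge\|t_m\|^2+\|t-t_m\|^2$ on $E_m$. Thus
$$\gamma(E_m)\le e^{-\|t_m\|^2/2}\gamma(E_m-t_m)\le e^{-\|t_m\|^2/2}\gamma(K_0).$$
The last step uses that $\gamma$ is even and log-concave, and that $\frac12(E_m-E_m)\subseteq K_0$.

Let $Q=\{\max_i|\langle\eta_i,t\rangle|<\pi/4\}$. A union bound gives $\gamma_2(Q)\ge1/2$. The sets $t_m+Q$ are disjoint, and symmetry of $Q$ gives $\gamma_2(t_m+Q)\ge e^{-\|t_m\|^2/4}\gamma_2(Q)$. Hence $\sum_me^{-\|t_m\|^2/4}\le2$.

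Since $\|t_m\|\ge s$, we obtain $\sum_m\gamma(E_m)\le2e^{-s^2/4}\gamma(K_0)$. By (F3), intersecting $K_0$ with the slabs for $i\notin J$ keeps at least half of its measure. ∎

Now give each $\varepsilon\in\{\pm1\}^k$ probability proportional to $e^{-\|D\|^2/2}$, where $D=\sum_i\varepsilon_i\eta_i$. Write $\mathbb E_\eta$ for this average, and set $\Gamma=I+\sum_i\eta_i\eta_i^\top$.

**Lemma 2.** *We have* (a) $I-\mathbb E_\eta[DD^\top]\approx_{1+O(b^2)}\Gamma^{-1}$, *and* (b) $\mathbb E_\eta[\varepsilon\varepsilon^\top]\preceq4I$.

*Proof.* Differentiate the identity $2^{-k}\sum_\varepsilon e^{-\|v-D\|^2/2}=\int\cos\langle t,v\rangle\,w\,d\gamma$ twice at $v=0$. This gives
$$H:=I-\mathbb E_\eta[DD^\top]=\frac{\int tt^\top w\,d\gamma}{\int w\,d\gamma}.$$

We compare $w$ with a log-concave weight. Define an even function $\psi$ by $\psi(0)=0$ and $\psi''(x)=\sec^2(\min\{|x|,1\})$. Then $1\le\psi''\le1+3x^2$, and $e^{-\psi}\ge\cos$ on $[-\pi/2,\pi/2]$, with equality on $[-1,1]$.

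Let $\tilde w=e^{-\sum_i\psi(\langle\eta_i,t\rangle)}$ and $\tilde Z=\int\tilde w\,d\gamma\ge Z_0$. By (F1), the covariance $\tilde H$ of the even measure $\tilde w\gamma/\tilde Z$ satisfies $\tilde H\preceq\Gamma^{-1}\preceq I$. Thus $\psi''(\langle\eta_i,t\rangle)$ has mean at most $1+3b^2$, and (F1) gives
$$\big(I+(1+3b^2)(\Gamma-I)\big)^{-1}\preceq\tilde H\preceq\Gamma^{-1}.\tag{3}$$

By Lemma 1 and (F1), the measure $(|w|+\tilde w)\gamma/\tilde Z$ gives mass at most $5e^{-s^2/4}$ to any half-space at distance $s$ from the origin. Moreover, $w=\tilde w$ outside $2k$ half-spaces at distance at least $1/b$. Applying Cauchy-Schwarz to the numerator and denominator of $H$, we get
$$\|H-\tilde H\|\le C\sqrt k\,e^{-1/(8b^2)}\le e^{-1/(10b^2)}.\tag{4}$$
Since $\|\Gamma\|\le k$ and $ke^{-1/(10b^2)}\le b^2$, this proves (a).

For (b), fix a unit vector $a\in\mathbb R^k$ and put $\tau=b/\sqrt k$. Apply (3) and (4) to the vectors $\hat\eta_i=(\eta_i,\tau a_i)$, whose norms are at most $\sqrt2\,b$. The last diagonal entry gives
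$$1-\tau^2\,\mathbb E_{\hat\eta}\langle a,\varepsilon\rangle^2\ge1-2\tau^2-e^{-1/(20b^2)}\ge1-3\tau^2 .$$
The weights defining $\mathbb E_{\hat\eta}$ and $\mathbb E_\eta$ differ by a factor in $[e^{-b^2/2},1]$. Hence $\mathbb E_\eta\langle a,\varepsilon\rangle^2\le3e^{b^2/2}\le4$. ∎

### C.2 The Hessian of a smoothed sum

Let $\xi_1,\dots,\xi_k$ be independent with $\|\xi_i\|\le b$, and let $g\sim\gamma$ be independent of them. Put $X=\sum_i\xi_i$ and $Y=X+g$. Let $e^{-W}$ be the density of $Y$, and let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,Y\rangle}$.

**Lemma 3.** *For every $y$, with $\theta=\nabla W(y)$, we have $\nabla^2W(y)\approx_{1+O(b^2)}[\nabla^2\Lambda(\theta)]^{-1}$.*

*Proof.* A subscript $y$ denotes conditioning on $Y=y$. Direct differentiation gives $\nabla^2W(y)=I-\mathrm{Cov}_y(X)$.

Draw $\xi,\xi'$ independently from the conditional law, and put $\eta_i=(\xi_i-\xi_i')/\sqrt2$. Their joint density with respect to the unconditioned law is proportional to
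$$\exp\Big(-\big\|y-\tfrac{X+X'}2\big\|^2\Big)\exp\Big(-\tfrac12\big\|\textstyle\sum_i\eta_i\big\|^2\Big).$$
Swapping $\xi_i$ with $\xi_i'$ preserves the unconditioned law and the first factor, and it negates $\eta_i$. So, given the unordered pairs, the orientations have the law in Lemma 2.

Since $\mathrm{Cov}_y(X)$ is the second moment of $\sum_i\eta_i$, part (a) gives
$$\nabla^2W(y)\approx_{1+O(b^2)}\mathbb E_y[\Gamma^{-1}].\tag{5}$$
For bounded functions $f_i$, part (b) gives
$$\mathrm{Var}_y\sum_if_i(\xi_i)=\tfrac12\mathbb E_y\Big(\sum_i\big(f_i(\xi_i)-f_i(\xi_i')\big)\Big)^2\le4\sum_i\mathrm{Var}_yf_i(\xi_i).\tag{6}$$

Let $\bar\Gamma=\mathbb E_y\Gamma=I+\sum_i\mathrm{Cov}_y(\xi_i)$ and $E=\Gamma-\bar\Gamma$. The pairs $(\xi_i,\xi_i')$ form a model of the same kind in $\mathbb R^{2d}$, conditioned at $(y,y)$. Applying (6) in that model to each coordinate of $\Gamma e$ yields
$$\mathbb E_y\|Ee\|^2\le4\sum_i\mathbb E_y\|\eta_i\|^2\langle\eta_i,e\rangle^2\le8b^2\,e^\top\bar\Gamma e .$$
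The resolvent identity gives $\mathbb E_y[\Gamma^{-1}]=\bar\Gamma^{-1}+\bar\Gamma^{-1}\mathbb E_y[E\Gamma^{-1}E]\bar\Gamma^{-1}$. Since $\Gamma\succeq I$, it follows that $\mathbb E_y[\Gamma^{-1}]\approx_{1+8b^2}\bar\Gamma^{-1}$.

It remains to identify $\bar\Gamma$. Let $e^{-W_i}$ be the density of $Y-\xi_i$. The formula for the Hessian and (5), applied with $\xi_i=0$, give $0\preceq\nabla^2W_i\preceq I$. Since $\theta=\mathbb E_y\nabla W_i(y-\xi_i)$, we have $\|\theta-\nabla W_i(y)\|\le b$. Therefore
$$W_i(y-\xi_i)=W_i(y)-\langle\theta,\xi_i\rangle+O(b^2).$$
So the conditional law of $\xi_i$ has density $e^{O(b^2)}$ with respect to its exponential tilt by $\theta$. The covariances of these two laws agree up to the same factor. Summing over $i$ gives $\bar\Gamma\approx_{1+O(b^2)}\nabla^2\Lambda(\theta)$. ∎

### C.3 Making the Hessian uniform

**Lemma 4.** *Suppose also that the $\xi_i$ are symmetric, $\delta\in(0,1/2)$, and $\epsilon:=Cb^2\log(k/\delta)\le c$. Then $Y$ is within total variation distance $\delta$ of an even density proportional to $e^{-V}$, where $\nabla V$ is Lipschitz and $\nabla^2V\approx_{1+O(\epsilon)}\mathrm{Cov}(Y)^{-1}$.*

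*Proof.* Write $C_i=\mathbb E[\xi_i\xi_i^\top]$ and $\Sigma_Y=\mathrm{Cov}(Y)=I+\sum_iC_i$. Define
$$\Phi(\theta)=\sum_i\mathbb E\big(\cosh(2\langle\theta,\xi_i\rangle)-1-\epsilon\big)_+,\qquad\Theta=\{\Phi\le\epsilon\}.$$
The set $\Theta$ is closed, convex and symmetric.

Fix $\theta\in\Theta$ and let $t_i=\langle\theta,\xi_i\rangle$, so that $\mathbb E\cosh2t_i\le1+2\epsilon$. By symmetry, the tilted covariance of $\xi_i$ is
$$\frac{\mathbb E[\cosh(t_i)\,\xi_i\xi_i^\top]}{\mathbb E\cosh t_i}-m_im_i^\top,\qquad m_i=\frac{\mathbb E[\sinh(t_i)\,\xi_i]}{\mathbb E\cosh t_i}.$$
By Cauchy-Schwarz, $m_im_i^\top\preceq\mathbb E[\sinh^2t_i]\,C_i\preceq\epsilon C_i$. So each tilted covariance is at least $(1-3\epsilon)C_i$. Their sum is at most $(1+\epsilon)\sum_iC_i+b^2\Phi(\theta)I$. Thus $\nabla^2\Lambda\approx_{1+O(\epsilon)}\Sigma_Y$ on $\Theta$.

By (5), $W$ is strongly convex, so $\nabla W$ is a diffeomorphism of $\mathbb R^d$. By Lemma 3, the Legendre transform satisfies $\nabla^2W^*\approx_{1+O(\epsilon)}\Sigma_Y$ on $\Theta$.

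Apply (F5) to $W^*(\theta)-\frac12\theta^\top\Sigma_Y\theta$ in the coordinates $\Sigma_Y^{1/2}\theta$. Symmetrize the extension and add back the quadratic. We obtain an even function $\Psi$ with $\nabla^2\Psi\approx_{1+O(\epsilon)}\Sigma_Y$ on all of $\mathbb R^d$, which agrees with $W^*$ on $\Theta$ in value and gradient.

Set $V=\Psi^*$. It has the required Hessian, and $V=W$ on the set
$$\Omega=\nabla W^*(\Theta)=\{\nabla W\in\Theta\}=\{\nabla V\in\Theta\}.$$
It suffices to show that both distributions give $\Omega$ probability at least $1-\delta$, because their conditional laws on $\Omega$ coincide.

Let $F\in\{W,V\}$, and let $y$ have density proportional to $e^{-F}$. Since $\nabla^2F\preceq2I$, every $v$ satisfies
$$1=\mathbb Ee^{F(y)-F(y-v)}\ge\mathbb Ee^{\langle\nabla F(y),v\rangle-\|v\|^2}.$$
So for $\|v\|\le b$, the variable $t=\langle\nabla F(y),v\rangle$ is $O(b)$-sub-gaussian. Cauchy-Schwarz gives
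$$\mathbb E(\cosh2t-1-\epsilon)_+\le\|\cosh2t-1\|_{L^2}\Pr\{\cosh2t>1+\epsilon\}^{1/2}\le Cb^2e^{-c\epsilon/b^2}.$$
By Markov's inequality, $\Pr\{\Phi(\nabla F(y))>\epsilon\}\le Cke^{-c\epsilon/b^2}\le\delta$. ∎

### C.4 Completing the proof

Take $L=\lceil C\log(k/\delta)\rceil$ in Theorem 5. Apply Lemma 4 to $\xi_j=\zeta_j/\sigma$, with error $e^{-L}$. We may take $b^2=CL^{13}M^2/k$, so the Hessian error is $\epsilon'=O(L^{14}M^2/k)$. All smallness conditions hold once the constant in Theorem 4 is large enough.

After rescaling by $\sigma$, we obtain a vector $z_0$ with even density $e^{-V}$ and
$$d_{\rm tv}(z_0,\tilde x)\le\delta':=Cke^{-L}.$$
The Hessian of $V$ is within a factor $1+O(\epsilon')$ of a fixed matrix. By (F1), it follows that $\nabla^2V\approx_{1+O(\epsilon')}B^{-1}$, where $B=\mathrm{Cov}(z_0)$. Hence $z=B^{-1/2}z_0$ is isotropic and $O(\epsilon')$-round.

It remains to compare $z$ with $z_0$. Fix a unit vector $e$. Expanding the fourth power gives $\mathbb E\langle e,\tilde x\rangle^4=O(1)$, and (F1) gives $\mathbb E\langle e,z_0\rangle^4\le C(e^\top Be)^2$. An optimal coupling and Cauchy-Schwarz then yield
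$$|e^\top Be-1|\le C\sqrt{\delta'}\,(1+e^\top Be).$$
Thus $\|B-I\|=O(\sqrt{\delta'})$. Since $\|\nabla V(x)\|\le C\|x\|$,
$$\mathrm{KL}(z_0\|z)=\mathbb E\big[V(B^{1/2}z_0)-V(z_0)\big]-\tfrac12\log\det B=O(d\sqrt{\delta'}).$$
By Pinsker's inequality, $d\le k$, and the choice of $L$, we conclude that $d_{\rm tv}(\tilde x,z)\le\delta$. ∎

## Appendix D. Lower bound: Proof of Theorem 2

We use the statistic $F(x)=\sum_{j=1}^de^{-x_j^2/2}$.

A row $\tilde x$ of $\sqrt n\,SA$ has coordinates $\sqrt{v_j}\,g_j$, where the $g_j$ are independent standard Gaussians and $v_j=\frac dk\,\#\{i:I_i=j\}$. Thus $\mathbb E[F(\tilde x)\mid v]=\sum_j(1+v_j)^{-1/2}$.

For all $v\ge0$,
$$(1+v)^{-1/2}\ge2^{-1/2}-2^{-5/2}(v-1)+c\,\frac{(v-1)^2}{1+v}.$$
Indeed, the gap between this strictly convex function and its tangent is quadratic near $1$ and linear at infinity.

Binomial moments give $\mathbb Ev_j=1$, $s^2:=\mathrm{Var}\,v_j=(d-1)/k$, and $\mathbb E(v_j-1)^3\le s^2$. By Cauchy-Schwarz,
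$$\mathbb E\frac{(v_j-1)^2}{1+v_j}\ge\frac{s^4}{\mathbb E[(v_j-1)^2(1+v_j)]}\ge\frac{s^2}3 .$$
Hence $\mathbb EF(\tilde x)\ge d/\sqrt2+c_1d^2/k$ for an absolute $c_1>0$.

The conditional variance of $F(\tilde x)$ is at most $d$. Resampling one index changes its conditional mean by at most $d/k$. So the Efron-Stein inequality gives $\mathrm{Var}F(\tilde x)\le d+d^2/k\le2d$.

For an $\epsilon$-round vector $z=T(g)$, facts (F1) and (F2) give $\mathbb E|z_j-g_j|\le\epsilon$. Therefore $\mathbb EF(z)\le d/\sqrt2+\epsilon d$. Also $\mathrm{Var}F(z)=O(d)$, since $F$ is $\sqrt d$-Lipschitz.

Now sum $F$ over the $n$ rows. If $\epsilon\le c_1d/(2k)$, the two means differ by $\Omega(nd^2/k)$, while both variances are $O(nd)$. Chebyshev's inequality finishes the proof. ∎

## Appendix E. Random signs: Proof of Theorem 3

**Upper bound.** Write the row as $X=\sum_{i=1}^k\xi_i$. The $\xi_i$ are i.i.d. and centered, with common law $P$, covariance $I/k$, and norm at most $b=\sqrt{\mu/k}$. By (F4), the event $\mathcal E=\{\sum_i\xi_i\xi_i^\top\preceq2I\}$ has probability at least $1-\delta$. We prove the claim for $X$ conditioned on $\mathcal E$.

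Fix an event $\mathcal A\subseteq\mathcal E$ of probability $e^{-h}>0$, and let $\xi'$ have the law of $\xi$ conditioned on $\mathcal A$. Given the past, let $\xi_i'$ have density $\rho_i$ with respect to $P$, relative entropy $h_i$, mean $m_i$, and second moment matrix $C_i$. By the chain rule, $\mathbb E\sum_ih_i=h$.

At each step, couple $\xi_i'$ maximally with $\xi_i\sim P$, given the past. Then $\xi$ keeps its product law. By orthogonality of martingale increments and Pinsker's inequality,
$$\mathbb E\Big\|\sum_i(\xi_i'-\xi_i-m_i)\Big\|^2\le4b^2\sum_i\Pr\{\xi_i'\ne\xi_i\}\le4b^2\sqrt{kh}.\tag{7}$$

To bound the drift, write $\rho_i-1=(\sqrt{\rho_i}+1)(\sqrt{\rho_i}-1)$ and use $\int(\sqrt{\rho_i}-1)^2dP\le h_i$. Cauchy-Schwarz gives $\langle m_i,e\rangle^2\le2h_i\,e^\top(I/k+C_i)e$ for every $e$. Two more applications of Cauchy-Schwarz yield
$$\mathbb E\Big\|\sum_im_i\Big\|\le\Big(2h\big(1+\mathbb E\|\textstyle\sum_iC_i\|\big)\Big)^{1/2}.\tag{8}$$

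Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb E[e^{-\xi_i'\xi_i'^\top/b^2}\mid\text{past}]\preceq-C_i/(2b^2)$. Iterating Lieb's inequality (F4) gives
$$\mathbb E\,\mathrm{tr}\exp\Big(b^{-2}\sum_i\big(\tfrac12C_i-\xi_i'\xi_i'^\top\big)\Big)\le d .$$
Because $\sum_i\xi_i'\xi_i'^\top\preceq2I$, Jensen's inequality gives $\mathbb E\|\sum_iC_i\|\le4+2b^2\log d=O(1)$.

Let $X'=\sum_i\xi_i'$ and $K_0=1+bk^{1/4}=1+(\mu^2/k)^{1/4}$. Combining (7) and (8),
$$\mathbb E\|X'-X\|\le CK_0\sqrt{1+h}.$$
For a 1-Lipschitz $f$, take $\mathcal A=\mathcal E\cap\{f(X)\ge\mathbb Ef(X)+t\}$. Then $t\le\mathbb E\|X'-X\|$, so $\Pr\{\mathcal A\}\le e^{1-t^2/(CK_0)^2}$. Applying this to $f$ and $-f$, dividing by $\Pr\{\mathcal E\}\ge1/2$, and recentering proves the upper bound.

**Lower bound.** The row lies in the lattice $b\mathbb Z^d$, where $b=\sqrt{d/k}$, and its coordinates sum to $\sqrt{d/k}\sum_ir_i$. By the Paley-Zygmund inequality and symmetry, each of the sets
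$$E_\pm=\Big\{x\in b\mathbb Z^d:\ \pm\sum_jx_j\ge\sqrt d/2\Big\}$$
has probability at least $3/32$. Any vector $z$ within distance $1/20$ of the row therefore lands in each set with probability at least $1/25$.

For $x\in E_+$ and $x'\in E_-$, we have $\|x-x'\|_1\ge\sqrt d$. Hence $\|x-x'\|\ge1$. Since both points lie in the lattice, we also have
$$\|x-x'\|^2\ge b\,\|x-x'\|_1\ge d/\sqrt k .$$
So the 1-Lipschitz function $\mathrm{dist}(z,E_-)$ vanishes with probability at least $1/25$, and is at least $\max\{1,(d^2/k)^{1/4}\}$ with probability at least $1/25$. Its standard deviation is therefore $\Omega(1+(d^2/k)^{1/4})$, and so is $K$. ∎
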